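# Calibrating the Normal-Reference Test for Covariance Matrices: minimax rates and a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal-reference test of Zhang, Wang and Zhu (2022) for two covariance matrices is calibrated by traces of powers of the covariance matrix of the Kronecker-squared observations. Its power theory takes the dimension $p$ to be of order $n^{1/2}$ and assumes that the estimated calibration parameters are ratio-consistent. We determine how far this can be extended. We consider centered samples of comparable sizes under the moment condition of that test, with any fixed kurtosis bound above the normal value 15. For each fixed $k\ge3$, the minimax relative root mean squared error for the trace of the $k$th power has order $\min\{1,\,n^{-1/2}+p^{k-2}n^{-k/2}\}$. The three-cumulant calibration parameters have uniformly ratio-consistent estimators if and only if $p=o(n^{3/2})$. The lower bounds hold under the null hypothesis and for all estimators based on the original data. When the dimension term dominates the rate and tends to zero, we also find the exact minimax constant over a class of normal mixtures near the standard normal law. A U-statistic attains it.

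**KEY WORDS**: approximate degrees of freedom; Kronecker-induced samples; minimax lower bound; normal mixtures; ratio-consistency.

**Short Title**: Limits of Normal-Reference Calibration.

## 1 Introduction

Quadratic test statistics for high-dimensional data need not be asymptotically normal. A normal-reference test deals with this by using a chi-square-type mixture as the null distribution. The weights of the mixture are unknown, so a few of its cumulants are estimated and matched. This paper asks in which dimensions those cumulants can be estimated when the hypothesis concerns covariance matrices.

The problem is as follows. For $i=1,2$, let $y_{i1},\dots,y_{in_i}$ be independent samples from laws $P_i$ on $\mathbb R^p$ with mean zero and covariance matrices $\Sigma_i$, and let $n=n_1+n_2$. To test $H_0:\Sigma_1=\Sigma_2$, Zhang, Wang and Zhu (2022), hereafter ZWZ, compare the means of the induced samples $w_{ij}=y_{ij}\otimes y_{ij}$. Put
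$$
u_{ij}=w_{ij}-\operatorname{vec}(\Sigma_i),\quad \Omega_i=\operatorname{Cov}(w_{ij}),\quad \Omega_n=\frac{\Omega_1}{n_1}+\frac{\Omega_2}{n_2},\quad \tau_k=\operatorname{tr}(\Omega_n^k).
$$
For $k\ge2$, their reference mixture has $k$th cumulant
$$
2^{k-1}(k-1)!\Big\{\tau_k+(-1)^k\sum_{i=1}^2\frac{\operatorname{tr}(\Omega_i^k)}{n_i^k(n_i-1)^{k-1}}\Big\}.
$$
Following Zhang (2005), they match three cumulants with those of $\beta_0+\beta_1\chi^2_d$. Since $\Omega_i/n_i\preceq\Omega_n$, for comparable sample sizes we have, up to factors $1+O(1/n)$,
$$
\beta_0=-\tau_2^2/\tau_3,\qquad \beta_1=\tau_3/\tau_2,\qquad d=\tau_2^3/\tau_3^2. \tag{1}
$$

The power theorem of ZWZ assumes ratio-consistent estimators of these parameters, together with their Condition C4, $p^2/n\to c\in(0,\infty)$. Their estimators of the third-order traces are justified for normally distributed induced samples. But $y\otimes y$ is never normal unless it is constant. ZWZ close by asking whether the traces are better estimated from the induced samples or from the original ones.

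Several related results are available. Himeno and Yamada (2014) estimate second-order traces without normality. Wang (2026) gives ratio-consistent estimators of second-order traces of the $\Omega_i$, allowing unknown means. For higher powers of an ordinary covariance matrix in dimension $D$, Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017) use averages over cycles of observations. They show that the sample size needed for a small constant relative error has order $D^{1-2/k}$. Their upper bounds require linear images of vectors with independent components, and their lower bounds use normal vectors. Neither applies to $w_{ij}$. This vector has $p^2$ coordinates but is determined by $p$ numbers, and one may hope to profit from that structure. For normal $y_{ij}$ one does profit; see Section 3.1.

We show that under the moment condition of ZWZ the structure gives no gain in rate. The dimension allowed for $\beta_0,\beta_1$ and $d$ can be raised from order $n^{1/2}$ to $o(n^{3/2})$, and no further. An estimator built from the induced samples is minimax in rate. In a local problem near the standard normal law it is also minimax in the constant. The lower bounds use normal mixtures that hide a few large eigenvalues of $\Omega_n$ while leaving $\Sigma_1$ and $\Sigma_2$ unchanged.

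Section 2 states the main results. Section 3 treats normal data and constructs the least favorable mixtures. Section 4 concludes, and the proofs are in the Appendix.

## 2 Main Results

### 2.1 Trace estimators

Throughout, $k$ is fixed, $n\to\infty$, and $p$ may depend on $n$. We use two conditions.

**C1.** $n_1/n\to\kappa\in(0,1)$.

**C2.** $\operatorname E(b^\top u_{i1})^4\le\gamma\,(b^\top\Omega_ib)^2<\infty$ for all $b\in\mathbb R^{p^2}$ and $i=1,2$.

By Minkowski's inequality, C2 is equivalent to the form used by ZWZ, namely $\operatorname E\|Bu_{i1}\|^4\le\gamma(\operatorname E\|Bu_{i1}\|^2)^2$ for all matrices $B$. For nondegenerate normal $y_{ij}$, the smallest valid $\gamma$ is 15, the kurtosis of $\chi_1^2$.

We fix $\gamma>15$ and let $\mathcal P$ be the class of pairs $(P_1,P_2)$ of centered laws satisfying C2 and $\Omega_n\ne0$. Unspecified constants may depend on $k,\gamma$ and $\kappa$, but not on $n$ or $p$.

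For $j\neq l$, let
$$
M_{i,jl}=\frac{(w_{ij}-w_{il})(w_{ij}-w_{il})^\top}{2n_i},
$$
which has mean $\Omega_i/n_i$. For $n_1,n_2\ge2k$, define
$$
\hat\tau_k=\sum_{i_1,\dots,i_k\in\{1,2\}}\operatorname{ave}\ \operatorname{tr}\big(M_{i_1,j_1l_1}\cdots M_{i_k,j_kl_k}\big). \tag{2}
$$
The average is over all choices of indices for which the $2k$ observations are distinct. This two-sample version of the cycle statistic is unbiased for $\tau_k$. It depends on the data only through the squared inner products $(y_{ij}^\top y_{i'j'})^2$. Write
$$
r_k=p^{k-2}/n^{k/2}.
$$

**Theorem 1.** *Under C1, for $k\ge2$, all large $n$ and every pair in $\mathcal P$,*
$$
\operatorname E(\hat\tau_k-\tau_k)^2\le C\Big(\frac{\tau_k^2}{n}+\frac{\tau_2^k}{n^k}\Big)\le C\tau_k^2\Big(\frac1n+r_k^2\Big).
$$

In particular, $\hat\tau_2$ has relative error $O_P(n^{-1/2})$ in every dimension. The relative error of $\hat\tau_3$ is $O_P\{n^{-1/2}+(d/n^3)^{1/2}\}$.

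### 2.2 Minimax rate

An estimator is any function of the original two samples.

**Theorem 2.** *Under C1, for $k\ge3$, all large $n$ and all $p\ge1$,*
$$
c\min\Big\{1,\frac1n+r_k^2\Big\}\le\inf_T\sup_{\mathcal P}\operatorname E\Big(\frac T{\tau_k}-1\Big)^2\le C\min\Big\{1,\frac1n+r_k^2\Big\},
$$
*where $c>0$. The lower bound remains true if $\mathcal P$ is restricted to pairs of finite normal mixtures satisfying $H_0$.*

Thus the root-$n$ rate for $\tau_3$ is available exactly when $p=O(n)$. Over $\mathcal P$, the theorem answers the closing question of ZWZ: no use of the original samples improves on the rate obtainable from the induced samples.

### 2.3 Dimension threshold

Call a parameter $\phi$ *estimable* if some sequence of estimators satisfies
$$
\sup_{\mathcal P}\Pr(|\hat\phi/\phi-1|>\eta)\to0\quad\text{for every }\eta>0 .
$$

**Theorem 3.** *Assume C1.*

*(a) For $k\ge3$, $\tau_k$ is estimable if and only if $p=o(n^{k/(2k-4)})$.*

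*(b) Each of $\beta_0,\beta_1$ and $d$ is estimable if and only if $p=o(n^{3/2})$. In that range it suffices to substitute $\hat\tau_2$ and $\hat\tau_3$ in (1).*

*(c) If $p/n^{3/2}\to\infty$, then for every $K>1$ and every sequence of estimators $\hat d$,*
$$
\limsup_{n\to\infty}\ \inf_{\mathcal P}\ \Pr(K^{-1}\le\hat d/d\le K)\le1/2 .
$$

The negative statements are proved with pairs that all share one covariance matrix. They therefore hold under $H_0$, even if that matrix is disclosed to the statistician.

**Remark 1.** The exponents in (a) are $3/2,\,1,\,5/6,\,3/4,\dots$, and they decrease to $1/2$. Under Condition C4 of ZWZ, every $\tau_k$ is estimable. If $p\asymp n^a$ with $a>1/2$, only finitely many are. So the exponent in C4 is optimal for estimating cumulants of all orders, although it is far from optimal for three cumulants.

**Remark 2.** Theorem 3 limits ratio-consistency and does not say that the test fails beyond the threshold. By Theorem 1, in every dimension,
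$$
\hat\tau_3/\hat\tau_2^{3/2}-\tau_3/\tau_2^{3/2}=O_P\{(nd)^{-1/2}+n^{-3/2}\}.
$$
The skewness of the reference mixture can thus always be estimated with small absolute error. What is lost is the value of $d$ once it reaches order $n^3$.

### 2.4 Exact minimax constant

Put
$$
h=n_1^{-1}+n_2^{-1},\qquad \nu=n_1^{-3}+n_2^{-3},\qquad \tau_k^0=(2h)^k\,p(p+1)/2 .
$$
Here $\tau_k^0$ is the value of $\tau_k$ for standard normal data. Let $\mathcal N$ consist of the pairs in $\mathcal P$ such that $\Sigma_1=\Sigma_2=I_p$, $\tau_k\le2\tau_k^0$, and each $P_i$ is a finite mixture of laws $N(0,\Lambda)$ with $\|\Lambda-I_p\|\le n^{-1/5}$. Unsubscripted matrix norms are operator norms.

**Theorem 4.** *Assume C1, $k\ge3$, $r_k\to0$ and $n^{1/2}r_k\to\infty$. Then*
$$
\inf_T\sup_{\mathcal N}\operatorname E(T-\tau_k)^2=\{1+o(1)\}\,2k\,(2p^2\nu)^k,
$$
*and $\hat\tau_k$ attains this risk.*

For $k=3$ the range is $n\ll p\ll n^{3/2}$. With equal sample sizes, the minimax root mean squared error divided by $\tau_3^0$ is then asymptotic to $\sqrt3\,p/n^{3/2}$. The estimator (2) uses neither the mixture structure nor the value of the common covariance matrix.

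## 3 Two Examples

### 3.1 Normal data

Suppose both samples are known to be $N(0,\Sigma)$. Then
$$
\tau_k=2^{k-1}h^k\{(\operatorname{tr}\Sigma^k)^2+\operatorname{tr}\Sigma^{2k}\}.
$$
The proof of Theorem 1 uses only C2, so it also applies with $y_{ij}$ in place of $w_{ij}$. It gives estimators of $\operatorname{tr}\Sigma^j$ with mean squared error at most
$$
C\{(\operatorname{tr}\Sigma^j)^2/n+(\operatorname{tr}\Sigma^2/n)^j\}.
$$
Take $j=2,3,4,6$ and use $(\operatorname{tr}\Sigma^2)^3\le p(\operatorname{tr}\Sigma^3)^2$. It follows that $d$ can be estimated ratio-consistently when $p=o(n^3)$. The threshold $n^{3/2}$ is therefore a cost of not knowing the shape of the distribution.

The same example shows why we do not use the normal-theory estimators of ZWZ. By the moment formulas of Himeno and Yamada (2014), their estimator of $\operatorname{tr}(\Omega_i^2)$ has bias
$$
\frac{n_i-1}{n_i(n_i+1)}\big\{\operatorname{Var}(\|u_{i1}\|^2)-2\operatorname{tr}(\Omega_i^2)\big\}.
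$$
For $\Sigma=I_p$ we have $\|u_{i1}\|^2=(\|y_{i1}\|^2-1)^2+p-1$, whose variance is asymptotic to $8p^3$. Also $\operatorname{tr}(\Omega_i^2)=2p(p+1)$. The relative bias is thus asymptotic to $4p/n_i$ as $n,p\to\infty$.

### 3.2 Least favorable mixtures

In this subsection assume C1 and
$$
p/n^{1/2}\to\infty,\qquad p\le n^2. \tag{3}
$$
Set $\varepsilon_i^2=(2/\nu)^{1/2}n_i^{-2}$ and $\lambda=p(2\nu)^{1/2}$. Then $\varepsilon_i\asymp n^{-1/4}$, and
$$
\sum_in_i\varepsilon_i^4=2,\qquad \sum_i\frac{\varepsilon_i^2}{n_i}=\frac\lambda p,\qquad \frac\lambda h\asymp\frac p{n^{1/2}},\qquad \frac{\lambda^k}{\tau_k^0}\sim c_0r_k, \tag{4}
$$
where $c_0>0$ depends only on $k$ and $\kappa$.

A GOE matrix is a symmetric $p\times p$ matrix with independent entries on and above the diagonal. They are $N(0,2/p)$ on the diagonal and $N(0,1/p)$ above it. Let $A_1,\dots,A_m$ be independent GOE matrices, each conditioned on $\|A_a\|\le3$. The probability of this event tends to one.

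For a list $\theta=(\theta_1,\dots,\theta_m)$ of nonnegative numbers, define
$$
P_i=2^{-m}\sum_{s\in\{-1,1\}^m}N\{0,I_p+\Delta_i(s)\},\qquad \Delta_i(s)=\varepsilon_i\sum_{a=1}^m\theta_a^{1/2}s_aA_a. \tag{5}
$$
Both laws have covariance matrix $I_p$. The matrices are shared by all observations, while each observation has its own signs. Mixtures whose components differ slightly in covariance also arise in kernel clustering (Kammoun and Couillet, 2023).

Write $\mu_j(\theta)=\sum_a\theta_a^j$. Let $Q_\theta$ be the law of all $n$ observations after integrating out the matrices. Let $Q_0$ be their law when all are standard normal, with expectation $\operatorname E_0$, and put $L_\theta=dQ_\theta/dQ_0$.

**Lemma 1.** *Fix $\theta$. For large $n$, every pair (5) belongs to $\mathcal P$. With respect to the random matrices, $\tau_2/\tau_2^0\to1$ in probability and*
$$
\tau_k=\tau_k^0+\lambda^k\{\mu_k(\theta)+o_P(1)\},\qquad k\ge3.
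$$

**Lemma 2.** *There are constants $g_j\ge0$, with $g_j=1/(2j)$ for $j\ge3$, for which the following holds. Put*
$$
\langle\theta,\theta'\rangle=\sum_{j\ge1}g_j\mu_j(\theta)\mu_j(\theta').
$$
*For each $m$ there is $\theta_*\in(0,1)$ such that, if the lists $\theta^{(1)},\dots,\theta^{(q)}$ have $m$ entries in total, all at most $\theta_*$, then*
$$
\operatorname E_0\prod_{b=1}^qL_{\theta^{(b)}}\to\exp\sum_{b<b'}\langle\theta^{(b)},\theta^{(b')}\rangle .
$$
*The lists may depend on $n$ if they converge; their limits are then used on the right.*

Together the lemmas show that eigenvalues of order $\lambda$ can be added to $\Omega_n$ while the chi-square divergence from normal data stays small. Such an eigenvalue changes $\tau_k$ by a relative amount of order $r_k$.

Log-normal likelihood ratio limits of this form are known for ordinary spiked covariance models (Onatski, Moreira and Hallin, 2013). Here the Kronecker structure changes only $g_1$ and $g_2$. We remove their effect by moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

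## 4 Concluding Remarks

Under C1 and C2 with $\gamma>15$, the ratio-consistency assumed by ZWZ can be achieved uniformly exactly when $p=o(n^{3/2})$. Like their theory, our upper bounds assume known means. The lower bounds apply with unknown means as well.

The constant in Theorem 4 is local, and we have not found the exact constant over all of $\mathcal P$. Our least favorable laws also make the largest eigenvalue of $\Omega_i$ diverge. It remains open how much the threshold improves when that eigenvalue is bounded.

## APPENDIX: Technical Proofs

**Proof of Theorem 1.** Put $x_{ij}=n_i^{-1/2}u_{ij}$, $\Gamma_i=\Omega_i/n_i\preceq\Omega_n$ and $X_{ij}=x_{ij}x_{ij}^\top-\Gamma_i$. Then
$$
M_{i,jl}=\Gamma_i+\tfrac12(X_{ij}+X_{il})-\tfrac12(x_{ij}x_{il}^\top+x_{il}x_{ij}^\top).
$$
Insert this in (2), and sum over the group labels of the nonrandom factors, which turns them into $\Omega_n$. Then $\hat\tau_k-\tau_k$ is a linear combination of boundedly many averages, over distinct observations, of kernels
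$$
\psi=\operatorname{tr}\big(Y_1\Omega_n^{\ell_1-1}\cdots Y_q\Omega_n^{\ell_q-1}\big),\qquad 1\le q\le k,\quad \ell_a\ge1,\quad\sum_a\ell_a=k .
$$
Each $Y_a$ is of the form $X_{ij}$ or $x_{ij}x_{il}^\top$, and the coefficients depend only on $k$.

Suppose $q'$ factors are of the second form. Then $\psi$ has $q+q'$ arguments and has conditional mean zero in each. Two evaluations of $\psi$ are uncorrelated unless they use the same set of observations. The average therefore has second moment at most $Cn^{-q-q'}\operatorname E\psi^2$.

If $q=1$, C2 gives $\operatorname E\psi^2\le\gamma\tau_k^2$. Now let $q\ge2$. Replacing each $X_{ij}$ by $x_{ij}x_{ij}^\top$ cannot decrease $\operatorname E\psi^2$, because centering in one argument is an orthogonal projection. After this replacement,
$$
\psi^2=\prod_{a=1}^qf_a(\xi_a,\xi_{a+1}),\qquad \xi_{q+1}=\xi_1 .
$$
Here the $\xi_a$ are independent, $\xi_a$ being the one or two observations in $Y_a$. Each $f_a$ has the form $(x^\top\Omega_n^{\ell_a-1}x')^2$, with independent $x$ and $x'$.

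Two applications of C2 give $(\operatorname Ef_a^2)^{1/2}\le\gamma\tau_{2\ell_a}$. The expectation of the cyclic product is the trace of a product of $q\ge2$ integral operators. It is at most the product of their Hilbert–Schmidt norms, so
$$
\operatorname E\psi^2\le\gamma^q\prod_a\tau_{2\ell_a}.
$$

Hölder's inequality gives $\tau_{2\ell}\le\tau_2^{(k-\ell)/(k-1)}\tau_{2k}^{(\ell-1)/(k-1)}$ for $1\le\ell\le k$. Also $\tau_{2k}\le\tau_k^2$. Set $V_1=\tau_k^2/n$ and $V_2=(\tau_2/n)^k$. For every $1\le q\le k$, the second moment of the average is then at most
$$
Cn^{-q'}\,V_1^{(k-q)/(k-1)}V_2^{(q-1)/(k-1)}\le C(V_1+V_2). \tag{A.1}
$$
This proves the first inequality. The second follows from $\tau_2^k\le(p^2)^{k-2}\tau_k^2$. ∎

**Proof of Lemma 1.** Each $b^\top u_{i1}$ equals $y^\top By-\operatorname{tr}B$ for a symmetric matrix $B$, where $y\sim P_i$. We may assume $\|B\|_F=1$.

Given the signs, put $\Lambda=I_p+\Delta_i(s)$. Write $y^\top By-\operatorname{tr}B=\xi+\zeta$, where $\zeta=\operatorname{tr}\{B\Delta_i(s)\}$. Conditionally on the signs, $\xi$ has mean zero and

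- variance $v_s=2\operatorname{tr}\{(B\Lambda)^2\}=2+o(1)$;
- third moment $8\operatorname{tr}\{(B\Lambda)^3\}=8\operatorname{tr}(B^3)+o(1)$;
- fourth moment $3v_s^2+48\operatorname{tr}\{(B\Lambda)^4\}\le15v_s^2$.

These estimates are uniform in $B$, the signs and the matrices. The variable $\zeta$ is a linear combination of the signs. If its variance is $\sigma^2$, then $\operatorname E\zeta=0$ and $\operatorname E\zeta^4\le3\sigma^4$. Hence
$$
\operatorname E(\xi+\zeta)^4\le60+o(1)(1+\sigma)+\{12+o(1)\}\sigma^2+3\sigma^4\le\{15+o(1)\}(2+\sigma^2)^2 .
$$
Since $\operatorname{Var}(\xi+\zeta)=2+\sigma^2+o(1)$, C2 holds for large $n$.

We next regard $\Omega_n$ as an operator on symmetric matrices; it vanishes on antisymmetric ones. The variance formula $\operatorname Ev_s+\sigma^2$ and (4) give $\Omega_n=\mathcal R+\mathcal V$, where
$$
\mathcal R(B)=2hB+\frac{2\lambda}p\sum_a\theta_aA_aBA_a,\qquad \mathcal V(B)=\frac\lambda p\sum_a\theta_a\operatorname{tr}(A_aB)A_a .
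$$
The map $B\mapsto A_aBA_a$ has norm at most 9. Its trace on symmetric matrices is $\{(\operatorname{tr}A_a)^2+\operatorname{tr}A_a^2\}/2=O_P(p)$. Expanding the power and using $\lambda/p=o(h)$, we obtain
$$
\operatorname{tr}\mathcal R^k=\tau_k^0+O_P(h^{k-1}\lambda+h^{k-2}\lambda^2).
$$
The operator $\mathcal V$ has rank at most $m$, and $\operatorname{tr}(A_aA_{a'})/p\to1_{\{a=a'\}}$ in probability. Thus
$$
\operatorname{tr}\mathcal V^k=\lambda^k\{\mu_k(\theta)+o_P(1)\}.
$$
Products containing both $\mathcal R$ and $\mathcal V$ have trace $O(h\lambda^{k-1})$, since $h=o(\lambda)$. For $k\ge3$ all the errors are $o_P(\lambda^k)$. For $k=2$ we get $\tau_2=\tau_2^0+O_P(\lambda^2)$, and $\lambda^2/\tau_2^0=O(1/n)$. ∎

**Proof of Lemma 2.** We use two standard facts.

(F1) For fixed words in independent GOE matrices, a joint cumulant of $r$ traces is $p^{2-r}$ times a polynomial in $1/p$. In the mean of one trace, the coefficient of $p$ counts the noncrossing pairings that join equal letters. This is the genus expansion; see Redelmeier (2014).

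(F2) Suppose a density on a convex subset of a Euclidean space is proportional to $\exp(-c\|x\|^2/2)$. Then every $L$-Lipschitz function $f$ satisfies $\operatorname E e^{t(f-\operatorname Ef)}\le e^{t^2L^2/(2c)}$ for all real $t$ (Bobkov and Ledoux, 2000).

*Step 1: traces of reduced words.* Call a word of length at least two *reduced* if cyclically adjacent letters differ. A noncrossing pairing always joins some two neighbors. By (F1), the trace of a reduced word therefore has bounded mean and variance. Its mean remains bounded after conditioning on $\max_a\|A_a\|\le3$.

On this convex set the trace is $Cp^{1/2}$-Lipschitz in Frobenius norm, and (F2) applies with $c=p/2$. Let $W$ be one plus the largest absolute trace of a reduced word of length at most 12 in $A_1,\dots,A_m$. Then
$$
\operatorname E\exp(c_mW^2)\le C_m \tag{A.2}
$$
for positive constants depending only on $m$.

For $a<a'$, put
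$$
Z_{aa'}=2^{-1/2}\operatorname{tr}(A_aA_{a'}),\qquad Y_{aa'}=\operatorname{tr}(A_aA_{a'}A_aA_{a'}).
$$
We find their limits for unconditioned matrices, since the conditioning does not affect weak limits. The variable $Z_{aa'}$ has mean zero and variance tending to one. Changing the sign of one matrix shows that it is uncorrelated with all the other $Z$'s and with all the $Y$'s. Moreover,
$$
\operatorname E(Y_{aa'}\mid A_a)=\{\operatorname{tr}A_a^2+(\operatorname{tr}A_a)^2\}/p\to1\quad\text{in }L^2 .
$$
So the $Y$'s have limiting mean one and are asymptotically uncorrelated. By (F1), their common variance has a finite limit $v$, and all higher joint cumulants of the $Z$'s and $Y$'s tend to zero. The $Z$'s and $Y$'s thus converge jointly to independent $N(0,1)$ and $N(1,v)$ variables.

*Step 2: one observation.* Let $\ell_\Delta$ be the density of $N(0,I_p+\Delta)$ relative to $N(0,I_p)$. For symmetric $\Delta_1,\dots,\Delta_q$ of sufficiently small norm, Gaussian integration gives
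$$
\Big(\operatorname E_0\prod_b\ell_{\Delta_b}\Big)^{-2}=\prod_b\det(I_p+\Delta_b)\cdot\det\Big[I_p+\sum_b\{(I_p+\Delta_b)^{-1}-I_p\}\Big].
$$
By the matrix determinant lemma, the right side is $\det(I_{qp}-DN)$. Here $D=\operatorname{diag}(\Delta_1,\dots,\Delta_q)$ and $N=(\mathbf 1\mathbf 1^\top-I_q)\otimes I_p$. Expanding the logarithm yields
$$
\log\operatorname E_0\prod_b\ell_{\Delta_b}=\sum_{j\ge2}\frac1{2j}\sum_{b_1\ne b_2\ne\cdots\ne b_j\ne b_1}\operatorname{tr}(\Delta_{b_1}\cdots\Delta_{b_j}). \tag{A.3}
$$

*Step 3: all observations.* Give each list its own independent matrices and signs, and label the $m$ entries by $a=1,\dots,m$. Let $F_i(s)$ be (A.3) evaluated at the $q$ perturbations (5) for group $i$, and let $F_{ij}(s)$ be its $j$th term. Then
$$
\operatorname E_0\prod_bL_{\theta^{(b)}}=\operatorname E_A\big(\rho_1^{n_1}\rho_2^{n_2}\big),\qquad \rho_i=\operatorname E_se^{F_i(s)}.
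$$
By (3), the terms with $j\ge13$ have sum $O(p\varepsilon_i^{13})=O(n^{-5/4})$, uniformly in the signs and matrices. All words occurring in the other terms are reduced. Hence, with constants depending on $m$,
$$
|F_{i2}|\le C\theta_*\varepsilon_i^2W,\qquad |F_{ij}|\le C\varepsilon_i^jW\quad(3\le j\le12).
$$

The sign average of $F_{ij}$ vanishes for $j=2$ and for odd $j$. For $j=4$, only words of the form $A_aA_{a'}A_aA_{a'}$ survive. Let $\sum'$ run over pairs $a<a'$ from different lists. Then
$$
\operatorname E_sF_{i2}^2=\tfrac12\varepsilon_i^4\sum\nolimits'\theta_a\theta_{a'}Z_{aa'}^2,\qquad
\operatorname E_sF_{i4}=\tfrac14\varepsilon_i^4\sum\nolimits'\theta_a\theta_{a'}Y_{aa'} .
$$
Since $W=O_P(1)$, expanding the exponential and using (4) gives
$$
\sum_in_i\log\rho_i=\tfrac12\sum\nolimits'\theta_a\theta_{a'}(Z_{aa'}^2+Y_{aa'})+o_P(1).
$$

Hoeffding's lemma gives $\log\rho_i\le\operatorname E_sF_i+\frac12\max_s|F_i|^2$. Therefore, for all values of the matrices,
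$$
\sum_in_i\log\rho_i\le CW+C\{\theta_*+o(1)\}^2W^2 .
$$
For small $\theta_*$, (A.2) shows that $\rho_1^{n_1}\rho_2^{n_2}$ is bounded in $L^2$, and hence uniformly integrable. By Step 1, its expectation tends to $\exp\sum'G(\theta_a\theta_{a'})$, where
$$
G(x)=-\tfrac12\log(1-x)+\tfrac12x+\tfrac18vx^2 .
$$
Taking $g_j$ to be the Taylor coefficients of $G$ proves the lemma. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and the estimator $T=0$.

For the lower bound we use a two-hypothesis argument. Suppose $\tau_k$ has a fixed value under one pair. Suppose that, with probability tending to one under a prior on $\mathcal P$, it exceeds this value by a factor at least $1+x$, where $0<x\le1$. No number has relative error below $x/4$ for both values. If the two laws of the data are within total variation distance $1/2$, the maximum relative mean squared error is therefore at least $cx^2$.

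First take $P_1=P_2=N\{0,\operatorname{diag}(\sigma^2,0,\dots,0)\}$, with $\sigma^2=1$ or $1+n^{-1/2}$. Here $\tau_k=(2h\sigma^4)^k$. The Kullback–Leibler divergence of the second law of the data from the first is at most $1/4$. By Pinsker's inequality we may take $x=n^{-1/2}$. This settles the case $r_k\le n^{-1/2}$.

If $r_k>n^{-1/2}$, put
$$
p'=\min\{p,\lceil n^{k/(2k-4)}\rceil\}.
$$
Then $p'\ge n^{(k-1)/(2k-4)}$, so $p'$ satisfies (3). Use (5) in dimension $p'$ and append $p-p'$ zero coordinates. This changes neither C2 nor the traces.

Take a list with one fixed entry $\theta>0$. By Lemma 2, $\operatorname E_0(L_\theta-1)^2\to e^{G(\theta^2)}-1$, so for small $\theta$ the total variation distance between $Q_\theta$ and $Q_0$ is eventually below $1/2$. Lemma 1 and (4) allow $x=c\min(1,r_k)$.

The constants do not depend on the sequence $p=p_n$. The bound is therefore uniform in $p$. All pairs used satisfy $H_0$. ∎

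**Proof of Theorem 3.** Sufficiency in (a) and (b) follows from Theorem 1 and (1).

For necessity, pass to a subsequence on which $p\ge bn^{k/(2k-4)}$ for some $b>0$. Repeat the last construction with $p'=\lfloor bn^{k/(2k-4)}\rfloor$, and let superscript 0 refer to standard normal data in dimension $p'$. By Lemma 1 and (4), in prior probability,
$$
\tau_2/\tau_2^0\to1,\qquad \tau_k/\tau_k^0\to1+c_0b^{k-2}\theta^k>1 .
$$
A uniformly ratio-consistent estimator of $\tau_k$ would distinguish $Q_\theta$ from $Q_0$ with error tending to zero. This contradicts the total variation bound and proves (a). For $k=3$, the same argument applies to each parameter in (1), which proves (b).

For (c), fix $\eta>0$. Choose $\theta$ so that the total variation distance is eventually at most $\eta$. Then choose $b$ so large that $1+c_0b\theta^3>K$. With prior probability tending to one, $d/d^0<K^{-2}$, and no number lies within a factor $K$ of both values. The two success probabilities thus have sum at most $1+\eta+o(1)$. Letting $\eta\downarrow0$ proves (c). ∎

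**Proof of Theorem 4.** The assumptions imply (3), and the claimed risk is $2k\lambda^{2k}$.

*Step 1: upper bound.* Consider any sequence of pairs in $\mathcal N$. Each observation can be written as $y=\Lambda^{1/2}z$, where $z$ is standard normal and independent of $\Lambda$, and $\|\Lambda-I_p\|\le n^{-1/5}$. For distinct observations,
$$
u^\top u'=(y^\top y')^2-\|y\|^2-\|y'\|^2+p .
$$
The difference $(y^\top y'-z^\top z')/p^{1/2}$ tends to zero in $L^2$, and $\|y\|^2/p\to1$ in $L^2$. Apply the multivariate central limit theorem to the inner products of the $z$'s. For any fixed number of observations, the variables $u^\top u'/p$, indexed by unordered pairs, converge jointly to independent copies of $\chi_1^2-1$. Their moments of every order are bounded, so all joint moments converge.

In particular, $\tau_2\sim2p^2h^2$. In the notation of (A.1), this gives $V_2\asymp\lambda^{2k}$. Also, by (4),
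$$
V_1\le C\lambda^{2k}/(nr_k^2)=o(\lambda^{2k}).
$$
Hence only the terms with $q=k$ and $q'=0$ contribute to leading order. Their sum is
$$
U=\sum_S\omega_S\psi_S,\qquad \omega_S=\prod_{i=1}^2\frac{(n_i-k_i)!}{n_i!\,n_i^{k_i}} .
$$
Here $S$ runs over the $k$-element subsets of the pooled sample, and $k_i$ counts the members of $S$ from group $i$. The kernel $\psi_S$ is the sum, over the $k!$ orderings of $S$, of the trace of the product of the matrices $u_{ij}u_{ij}^\top-\Omega_i$. The $\psi_S$ are uncorrelated.

As in the proof of Theorem 1, removing the centering can only increase $\operatorname E\psi_S^2$. Each ordering then gives a cyclic product of $k$ inner products. If two orderings describe the same undirected cycle, the expectation of their product is $p^{2k}\{2^k+o(1)\}$. Otherwise some edge occurs only once, and the expectation is $o(p^{2k})$. Each cycle has $2k$ orderings, so
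$$
\operatorname E\psi_S^2\le\{1+o(1)\}\,k!\,2k\,(2p^2)^k .
$$
Finally, $k!\sum_S\omega_S^2\sim\nu^k$. Therefore $\operatorname EU^2\le\{1+o(1)\}\,2k\lambda^{2k}$.

*Step 2: two neighboring priors.* Let $f(x)=\prod_{a=1}^k\{x-a/(k+1)\}$. For small $c>0$, the polynomials $f-c$ and $f+c$ each have $k$ roots in $(0,1)$. Call these lists $\alpha^+$ and $\alpha^-$. By Newton's identities, their power sums agree in orders $1,\dots,k-1$, and $\mu_k(\alpha^+)>\mu_k(\alpha^-)$.

For small $t>0$, put
$$
\theta^\pm=t\alpha^\pm,\qquad \delta=\mu_k(\theta^+)-\mu_k(\theta^-)\asymp t^k,\qquad L_\pm=L_{\theta^\pm}.
$$
The three products $\langle\theta^+,\theta^+\rangle$, $\langle\theta^-,\theta^-\rangle$ and $\langle\theta^+,\theta^-\rangle$ are $O(t^2)$ and differ by $O(t^{2k})$. Furthermore,
$$
\langle\theta^+,\theta^+\rangle+\langle\theta^-,\theta^-\rangle-2\langle\theta^+,\theta^-\rangle
=\sum_{j\ge k}\frac{\{\mu_j(\theta^+)-\mu_j(\theta^-)\}^2}{2j}=\frac{\delta^2}{2k}\{1+O(t^2)\}.
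$$
Lemma 2 now gives
$$
\lim_n\operatorname E_0(L_+-L_-)^2=\frac{\delta^2}{2k}\{1+O(t^2)\}.
$$
It also shows, for small $t$, that the first $4k$ moments of $L_\pm$ tend to those of $\exp(\sigma_\pm Z-\sigma_\pm^2/2)$. Here $Z$ is standard normal and $\sigma_\pm^2=\langle\theta^\pm,\theta^\pm\rangle=O(t^2)$. Hence
$$
\lim_n\operatorname E_0(L_\pm-1)^{4k}=O(t^{4k}).
$$

Let $M=\max_\pm|L_\pm-1|$ and $\eta=t^{1/4}$. Separating the cases $M\le\eta$ and $M>\eta$ gives
$$
(L_+^{1/2}-L_-^{1/2})^2\le\frac{(L_+-L_-)^2}{4(1-\eta)}+2\Big(\frac M\eta\Big)^{4k}.
$$
The last term has limiting expectation $O(t^{3k})$. Write $\mathsf H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We conclude that
$$
\limsup_n\mathsf H^2(Q_{\theta^+},Q_{\theta^-})\le\frac{\delta^2}{8k}\{1+O(t^{1/4})\}. \tag{A.4}
$$
The same bound holds for lists that depend on $n$ and converge to $\theta^\pm$.

*Step 3: a chain of priors.* Fix $J\ge2$. For $0\le j\le J$, let $Q^{(j)}$ correspond to the list made of $j$ copies of $\theta^+$ and $J-j$ copies of $\theta^-$.

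Two consecutive lists share a sublist. Let $\Delta_i^{\rm c}$ be its perturbation in (5), and let $\Delta_i^\pm$ be those of the remaining entries. There is a nonrandom $\omega=O(n^{-1/4})$ with $\|\Delta_i^{\rm c}\|\le\omega$. Write
$$
I_p+\Delta_i^\pm+\Delta_i^{\rm c}=(1-\omega)\Big(I_p+\frac{\Delta_i^\pm}{1-\omega}\Big)+(\omega I_p+\Delta_i^{\rm c}).
$$
Thus $Q^{(j+1)}$ and $Q^{(j)}$ arise from $Q_{\theta^+/(1-\omega)^2}$ and $Q_{\theta^-/(1-\omega)^2}$ by the same randomization. It multiplies each observation by $(1-\omega)^{1/2}$ and adds $N(0,\omega I_p+\Delta_i^{\rm c})$ noise. The noise uses one new set of matrices, and new signs for each observation. Randomization does not increase Hellinger distance. So the limit superior of the square of
$$
H=\max_j\mathsf H(Q^{(j)},Q^{(j+1)})
$$
obeys the bound in (A.4), for every fixed $J$.

*Step 4: lower bound.* We use a discrete form of the van Trees argument (Gill and Levit, 1995). Let $\pi_j=(2/J)\sin^2(\pi j/J)$. Then $\pi_0=\pi_J=0$, $\sum_j\pi_j=1$ and
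$$
\sum_{j<J}(\pi_{j+1}^{1/2}-\pi_j^{1/2})^2\le\pi^2/J^2 .
$$
Let $f_j^2$ be $\pi_j$ times the density of $Q^{(j)}$, with $f_j\ge0$. For a bounded statistic $S$, put $R=\sum_j\int(S-j\delta)^2f_j^2$. Summation by parts, followed by the Cauchy–Schwarz and triangle inequalities, gives
$$
\delta=\sum_{j<J}\int\{S-(j+\tfrac12)\delta\}(f_{j+1}^2-f_j^2)\le(2R^{1/2}+\delta)(H+\pi/J). \tag{A.5}
$$

Given an estimator $T$, let $S$ be the projection of
$$
(T-\tau_k^0)/\lambda^k-J\mu_k(\theta^-)
$$
onto $[0,J\delta]$. Under the $j$th prior, Lemma 1 shows that the same affine function of $\tau_k$ equals $j\delta+o_P(1)$. Since $r_k\to0$, it also shows that the pair lies in $\mathcal N$ with probability tending to one. As $S$ is bounded,
$$
R^{1/2}\le\lambda^{-k}\Big\{\sup_{\mathcal N}\operatorname E(T-\tau_k)^2\Big\}^{1/2}+o(1),
$$
where the $o(1)$ term does not depend on $T$.

Combine this with (A.5) and Step 3. Let $n\to\infty$, then $J\to\infty$, and finally $t\downarrow0$. We obtain
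$$
\liminf_n\ \lambda^{-2k}\inf_T\sup_{\mathcal N}\operatorname E(T-\tau_k)^2\ge2k .
$$
Together with Step 1, this proves the theorem. ∎

## References

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 1028–1052.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Himeno, T. and Yamada, T. (2014). Estimations for some functions of covariance matrix in high dimension under non-normality and its applications. *Journal of Multivariate Analysis*, 130, 27–44.

Kammoun, A. and Couillet, R. (2023). Covariance discriminative power of kernel clustering methods. *Electronic Journal of Statistics*, 17.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45, 2218–2247.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

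Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. *Proceedings of the 25th ACM–SIAM Symposium on Discrete Algorithms*, 1562–1581.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics*, 41, 1204–1231.

Redelmeier, C. E. I. (2014). Real second-order freeness and the asymptotic real second-order freeness of several real matrix models. *International Mathematics Research Notices*, 2014, 3353–3395.

Wang, P. (2026). An F-type normal-reference calibration for high-dimensional covariance testing. arXiv:2610.30497.

Zhang, J.-T. (2005). Approximate and asymptotic distributions of chi-squared-type mixtures with applications. *Journal of the American Statistical Association*, 100, 273–285.

Zhang, J.-T., Wang, J. and Zhu, T. (2022). Two-sample test for high-dimensional covariance matrices: a normal-reference approach. arXiv:2212.12338.
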